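# How many agents must know the scale? Sharp distortion bounds for rigid formations that fill a convex region

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact sensors, one agent that knows the desired scale can fix the size of a rigid formation without a common frame of coordinates. We study what happens when the measurements have a relative bias $\epsilon$ and only $m$ of the $n$ agents know the scale, while the others have private units of length. The formation is uniformly locally rigid, has short edges, and fills a convex region of large size $D\asymp n^{1/d}$ in $\mathbb R^d$. For $\epsilon\le c/\log^2D$, every $m$ and every $d\ge2$, we determine up to constants the worst undetectable distortion under the best placement of the informed agents. A distortion of order $\epsilon$ takes order $n^{1/d}$ informed agents. When $\epsilon D\to\infty$, a vanishing distortion takes three informed agents if $d\ge3$, but order $\epsilon D/\log(\epsilon D)$ in the plane. The lower bounds apply to every controller that can hold the shape at rest. A distributed high-gain controller with communication between neighbors attains the bounds while the formation translates, rotates and scales. This last result is local and needs $\epsilon$ below a threshold that depends on the formation.

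## I. INTRODUCTION

A robotic team often has to change its size while preserving its shape. Garcia de Marina, Jayawardhana and Cao [1] showed how to combine this with translations and rotations without a common frame of coordinates. In their controller every agent has a calibrated range sensor and knows the desired scale. Other designs give the scale to a few leaders, either with a common orientation [2], [3] or without one [4], [5], [6]. In the latter designs an uninformed agent only checks that its neighborhood is *similar* to the desired one. This suffices with exact sensors, but biased sensors distort formations [7], [8].

In this paper we ask how many agents must know the scale for a large formation to keep its shape, and where they should be placed. We consider locally rigid formations with short edges that fill a convex region of size $D$, and we measure position errors relative to $D$. For $m$ informed agents and a relative bias $\epsilon$, the answer is given by $\Psi(\epsilon)=\min\{1,\Psi_0(\epsilon)\}$, where

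$$
\Psi_0(\epsilon)=\begin{cases}
\epsilon\log(2+D/m)+\dfrac{e^{\epsilon D/m}-1}{m}, & d=2,\\[2mm]
\epsilon D, & d\ge3,\ m\le2,\\[1mm]
\min\{\epsilon D,\sqrt{\epsilon\log D}\}, & 3\le m\le d,\\[1mm]
\epsilon\log(2+D/m), & d\ge3,\ m>d.
\end{cases}\tag{1}
$$

We prove three results for large $D$, with constants $c,C$ independent of $D$, $m$ and $\epsilon$:

1. Wherever the informed agents are, some distortion of size $c\Psi(c\epsilon)$ is undetectable. No controller that can hold the shape at rest avoids it, even a centralized one with memory.
2. For an explicit placement and $\epsilon\le c/\log^2D$, every undetectable distortion is at most $C\Psi(C\epsilon)$. This bound is nonlinear and holds for all configurations, however far from the desired one.
3. A distributed controller with communication between neighbors attains this bound during maneuvers. This holds locally, for a large gain and for biases below a formation-dependent threshold.

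In particular, order $n^{1/d}$ informed agents are necessary and sufficient to recover the accuracy of a fully informed team. Spreading them evenly does not achieve this.

The effect of biases has been analyzed for a fixed formation under given families of controllers [7], [8]. Scaling laws in the number of agents are known for random noise when orientation and unit are shared [9], [10]. The closest work to our mechanism is in mechanics: the soft deformations of planar dilational materials are conformal maps, determined by the dilation on the boundary [11]. The continuum counterpart of the case $m=n$ is John's theorem [12]. None of these works gives the dependence on $m$.

Our strategy is to view a configuration as an almost conformal map. For the lower bounds we hide a Möbius map from the informed agents by nested radial stretchings, a classical device in quasiconformal theory [14]. We arrange the stretchings with the ball construction of Jerrard [15] and Sandier [16]. For the upper bounds we use versions of Reshetnyak's stability theorem [13] and of the Stoilow factorization [14], and we measure the conformal factor with rows of informed agents.

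Section II introduces the model. Section III constructs the undetectable distortions. Section IV designs the informed set and the controller, whose stability is analyzed in Section V.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean and operator norms, $B(y,a)$ for a closed ball, and $CO(d)=\{\lambda Q:\lambda>0,\ Q\in SO(d)\}$. All rigid motions, similarities and Möbius maps preserve orientation. A Möbius map $M$ that is not a similarity has a pole $o$ and a radius $\varrho$. It satisfies $\nabla M\in CO(d)$ and

$$
|\nabla M(y)|=\frac{\varrho^2}{|y-o|^2},\qquad |\nabla^2M(y)|\le \frac{C|\nabla M(y)|}{|y-o|},\qquad |M(y)-M(y')|=\frac{\varrho^2|y-y'|}{|y-o||y'-o|}.\tag{2}
$$

### A. Graphs and rigidity

Fix $d\ge2$ and a compact convex set $\Omega\subset\mathbb R^d$ with $B(0,\rho_0)\subset\Omega\subset B(0,1)$, where $\rho_0>0$. Let $\Omega_D=D\Omega$. The desired shape is $x_1,\dots,x_n\in\Omega_D$, and $x_{ij}=x_j-x_i$. The sensing graph is undirected, with neighbor sets $\mathcal N_i$. We assume the following for a fixed constant $r$.

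- **(A1)** Every point of $\Omega_D$ is within distance $1$ of some $x_i$, and $|x_{ij}|\ge1/r$ for $i\ne j$.
- **(A2)** Every edge has length at most $r$.
- **(A3)** If $|x_{ij}|\le4$, then $i$ and $j$ are joined by a path of at most $r$ edges. Each of these edges lies in a clique of $d+1$ agents spanning a simplex of volume at least $1/r$.

Assumption (A3) is a uniform local rigidity condition, satisfied for example by shape-regular triangulations. By (A1), $n\asymp D^d$. Increasing $r$ weakens the assumptions, so we take $r\ge3+2/\rho_0$.

The positive constants $c,C,D_0$ depend only on $d$, $\Omega$ and $r$, and may change between occurrences. Throughout, $D\ge D_0$.

### B. Frames of coordinates, units and biases

Agent $i$ has position $p_i$, and $z_{ij}=p_j-p_i$. As in [17], it has a private orientation $Q_i\in SO(d)$ and a private unit factor $\lambda_i>0$, both constant and unknown. Its measurements $\tilde z_{ij}$ and its control action $u_i$ satisfy

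$$
\tilde z_{ij}=\lambda_iQ_i(I+E_{ij})z_{ij}\quad(j\in\mathcal N_i),\qquad \dot p_i=(\lambda_iQ_i)^{-1}u_i.\tag{3}
$$

The matrices $E_{ij}$ represent the biases in range and direction. A set $S$ of $m$ agents, $1\le m\le n$, is *informed*. These agents have $\lambda_i=1$ and know the desired scale $s>0$.

**Definition 2.1.** A configuration $p$ is *$\epsilon$-consistent* if there are $T_i\in CO(d)$, with $|T_i|=s$ for $i\in S$, such that
$$|z_{ij}-T_ix_{ij}|\le\epsilon|T_ix_{ij}|\qquad\text{for all } i \text{ and } j\in\mathcal N_i.$$

**Definition 2.2.** The *distortion* of $p$ is
$$\delta(p)=\min\Big\{1,\ \frac1D\inf_\Sigma\max_i|\Sigma(p_i)-x_i|\Big\},$$
where $\Sigma$ ranges over the similarities. If $\Sigma$ is restricted to have ratio $1/s$, we write $\bar\delta(p)$.

Thus $\delta\le\bar\delta$, and $\bar\delta$ also counts errors in size. We prove the lower bounds for $\delta$ and the upper bounds for $\bar\delta$. The next observation explains why consistent configurations are undetectable.

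**Proposition 2.3.** Consider any controller whose inputs are the commands and the measurements (3). Suppose that, without biases, it has a run in which the agents stay at rest at the desired shape and scale. Let $p$ be $\epsilon$-consistent with $\epsilon\le1/2$. Then, for some orientations, some units of the uninformed agents and some constant biases $|E_{ij}|\le2\epsilon$, it has a run in which the agents stay at rest at $p$.

*Proof.* In the given run the measurements are $P_ix_{ij}$, with $P_i\in CO(d)$ and $|P_i|=s$ for $i\in S$. At $p$, choose
$$\lambda_iQ_i=P_iT_i^{-1},\qquad E_{ij}=(T_ix_{ij}-z_{ij})z_{ij}^T/|z_{ij}|^2.$$
Then $\lambda_i=1$ on $S$ and $|E_{ij}|\le\epsilon/(1-\epsilon)$. All measurements coincide with those of the given run. ∎

**Remark 2.4.** A common unit does not help a memoryless law without communication that must be able to rest at every scale and orientation. An agent that does not know $s$ must then stop whenever its view is similar to the desired one. With the above biases, every $\epsilon$-consistent configuration is again an equilibrium.

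Until Section IV-C we normalize $s=1$.

## III. UNDETECTABLE DISTORTIONS OF RIGID FORMATIONS

We construct configurations $p_i=F(x_i)$ from Lipschitz maps $F:\Omega_D\to\mathbb R^d$. Call $F$ *$\eta$-regular* if there are $T_i\in CO(d)$, with $|T_i|=1$ on $S$, such that
$$|\nabla F-T_i|\le\eta|T_i|\quad\text{almost everywhere on }\Omega_D\cap B(x_i,r).$$

Define $\delta(F)$ as in Definition 2.2, with the maximum over all of $\Omega_D$. The triangle inequality gives the following *length test*. Suppose that two pairs of points at distance $\rho_0D$ are mapped to pairs whose distances have ratio at least $1+\beta$, with $0<\beta\le1$. Then $\delta(F)\ge\rho_0\beta/6$.

**Lemma 3.1.** If $F$ is $\eta$-regular with $\eta\le1/6$, then $p_i=F(x_i)$ is $\eta$-consistent and $\delta(F)\le C(\delta(p)+\eta/D)$.

*Proof.* Consistency follows from (A2) and the convexity of $\Omega_D\cap B(x_i,r)$.

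Let $\Sigma$ be a similarity with $|\Sigma(p_j)-x_j|\le h$ for all $j$. Fix $i$ and set $P=(\nabla\Sigma)T_i$. Choose unit vectors with $(P-I)^T\hat e'=|P-I|\hat e$. Shrinking $B(0,\rho_0D)$ towards $x_i$ gives a ball $B(y,2)\subset\Omega_D$ with $|y-x_i|\le2/\rho_0$. Take agents $j,k$ within distance $1$ of $y-2\hat e$ and $y+2\hat e$. They lie in $B(x_i,r)$, and $\hat e^Tx_{jk}\ge2$ and $|x_{jk}|\le6$. Therefore
$$2|P-I|\le|(P-I)x_{jk}|\le2h+6\eta|P|,$$
so $|P-I|\le2h+6\eta$. It follows that $|\Sigma\circ F-\mathrm{id}|\le C(h+\eta)$ on $\Omega_D\cap B(x_i,1)$. These sets cover $\Omega_D$. ∎

### A. Hiding a Möbius map from the informed agents

Let $\hat e$ be a unit vector and $0<\beta\le c$. Let $M$ be a Möbius map with pole $o=D\hat e/\beta$ and with $|\nabla M|=1$ at one informed agent. By (2),

$$|\nabla M|\asymp1,\qquad|\nabla^2M|\le C\beta/D\qquad\text{on }B(0,2D).\tag{4}$$

The uninformed agents hardly notice $M$, but the informed ones see the logarithmic change of scale $\kappa=\log|\nabla M|$. Let $\omega\ge0$ be the least number with
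$$|\kappa(x_i)-\kappa(x_j)|\le\omega|x_{ij}|/D\qquad(i,j\in S).$$
Then $\omega\le C\beta\le1/4$, and $|\kappa(x_i)|\le2\omega$ on $S$. Put $\tau=\frac12\log(D/m)$.

**Lemma 3.2.** There is a constant $\tau_0\ge1$ such that, if $\tau\ge\tau_0$, there exists a $C(\omega/\tau+\beta/D)$-regular map $F$ with $\delta(F)\ge c\beta$.

*Proof.* Start with the balls $B(x_i,1)$, $i\in S$. While two balls intersect, replace them by a ball that contains both and whose radius is the sum of their radii. Once the balls are disjoint, let all radii grow at unit exponential rate. When two balls touch, merge as before and continue. Stop at time $\tau$.

There are finitely many growth stages, and within each stage the balls have disjoint interiors. The final radii add up to $me^\tau=De^{-\tau}$.

In each final ball choose an informed agent $i$. Assign the exponent $\alpha=-\kappa(x_i)/\tau$ to this ball and to all the earlier balls from which it was formed. Then $|\alpha|\le2\omega/\tau\le1/2$. If a ball with center $y_0$ grows from radius $a$ to radius $b$ during stage $k$, define on $B(y_0,b)$

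$$H_k(y)=y_0+\Big(\frac{b}{\max\{a,|y-y_0|\}}\Big)^{\alpha}(y-y_0).\tag{5}$$

Let $H_k$ be the identity outside the balls of stage $k$. It maps each $B(y_0,b)$ onto itself and is a pure dilation on $B(y_0,a)$. Let $H$ be the composition of the $H_k$, with the earliest stage applied first. Let $\sigma(y)$ be the sum over all stages of the logarithm of the factor in (5), where the factor is $1$ outside the balls.

The open annuli $a<|y-y_0|<b$ of all stages are pairwise disjoint, and $a\ge1$. Hence $\sigma$ is $(2\omega/\tau)$-Lipschitz. Moreover $|\sigma|\le2\omega$, and $\sigma(x_i)=\alpha\tau$ for each $i\in S$.

A point in an annulus is fixed by the earlier stages, and the later stages act on its image by pure dilations. Almost every other point undergoes pure dilations only. Thus, almost everywhere,
$$\nabla H=e^{\sigma}(I-\alpha\hat\nu\hat\nu^T)\ \text{ in the annuli},\qquad \nabla H=e^\sigma I\ \text{ elsewhere},$$
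where $\hat\nu$ is the radial direction. The dilations therefore accumulate over the stages, while the shears do not. In particular $|\nabla H-I|\le C\omega$. Since $H$ is the identity outside the final balls,

$$|H(y)-y|\le C\omega De^{-\tau}.\tag{6}$$

Set $F=M\circ H$ and $T(y)=e^{\sigma(y)}\nabla M(H(y))\in CO(d)$. Then $|T|\asymp1$ and $|\nabla F-T|\le C\omega/\tau$. By (4), $T$ is Lipschitz with constant $C(\omega/\tau+\beta/D)$. For $i\in S$, the definition of $\omega$ and (6) give
$$\big|\log|T(x_i)|\big|=|\alpha\tau+\kappa(H(x_i))|\le C\omega e^{-\tau}\le C\omega/\tau.$$
Regularity follows by taking $T_i=T(x_i)$, normalized to norm one when $i\in S$.

By (2), $M$ maps the pairs $\{0,\rho_0D\hat e\}$ and $\{0,-\rho_0D\hat e\}$ to pairs whose distances are of order $D$ and have ratio $(1+\rho_0\beta)/(1-\rho_0\beta)$. By (6), $|F-M|\le C\beta De^{-\tau}$. For large $\tau_0$ the ratio for $F$ is still at least $1+\rho_0\beta$, and the length test applies. ∎

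### B. Holomorphic distortions in the plane

We identify $\mathbb R^2$ with $\mathbb C$ and use two classical facts. A conformal map $\psi$ of the unit disc onto a convex domain satisfies $|\psi'|\ge|\psi'(0)|/4$ [18]. A polynomial $P$ of degree at most $m$ with $|\operatorname{Re}P|\le1$ on the unit disc satisfies $|P'|\le m$ there, by Szegő's inequality [19].

**Lemma 3.3.** Let $d=2$ and $0<b\le cD/m$. There is a $(Cbm/D)$-regular map $F$ with $\delta(F)\ge c\min\{1,(e^{b/2}-1)/m\}$.

*Proof.* Let $\phi$ map the interior of $\Omega$ conformally onto the disc, with $\phi(0)=0$. By the first fact, $\phi$ is Lipschitz and extends to $\Omega$.

The polynomials of degree at most $m$ with $P(0)=0$ form a real space of dimension $2m$. Hence a nonzero one satisfies $\operatorname{Re}P(\phi(x_i/D))=0$ for all $i\in S$. Put $h=P\circ\phi$, and multiply by a real number so that
$$\max_\Omega|\operatorname{Re}h|=\operatorname{Re}h(\zeta_0)=1$$
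for some $\zeta_0\in\Omega$. By the second fact, $|h'|\le\nu:=Cm$. In particular $|\zeta_0|\ge1/\nu$.

Let $f'=e^{bh}$ and $F(y)=Df(y/D)$. Then $|F'(x_i)|=1$ on $S$, and $\log F'$ is $(b\nu/D)$-Lipschitz. This proves regularity.

Suppose that $|af(\zeta)+a_0-\zeta|\le\delta\le\rho_0/2$ on $\Omega$. Cauchy's estimate at $0$ gives $|a-1|\le\delta/\rho_0\le1/2$. Let $J$ be the segment of length $l=1/(8\nu(1+b))$ from $\zeta_0$ towards $0$. On $J$,
$$|e^{bh}-e^{bh(\zeta_0)}|\le\frac{be^b}{4(1+b)}\le\frac{e^b-1}{4},\qquad |e^{bh(\zeta_0)}-1|\ge e^b-1.$$
Integrating $af'-1=a(e^{bh}-1)+(a-1)$ along $J$ gives
$$2\delta+\delta l/\rho_0\ge\tfrac38\,l\,(e^b-1).$$
The claim follows from $(e^b-1)/(1+b)\ge(e^{b/2}-1)/2$. ∎

**Theorem 3.4.** Under (A1) and (A2), for every informed set $S$ of size $m$ and every $0<\epsilon\le1$, there is an $\epsilon$-consistent configuration $p$ with $\delta(p)\ge c\Psi(c\epsilon)$.

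*Proof.* We exhibit several $(\epsilon/6)$-regular maps. Stretching one axis by $1+\epsilon/6$ gives $\delta(F)\ge c\epsilon$. This accounts for the term $\epsilon\log(2+D/m)$ when $\tau<\tau_0$. When $\tau\ge\tau_0$, we apply Lemma 3.2 in three ways.

- For any $m$ we have $\omega\le C\beta$. Take $\beta=c\min\{1,\epsilon\tau\}$.
- If $m\le d$, choose $\hat e$ normal to a hyperplane containing the informed agents. Along this hyperplane the gradient of $\kappa$ is at most $C\beta^2/D$ within $B(0,D)$, so $\omega\le C\beta^2$. Take $\beta=c\min\{1,\epsilon D,\sqrt{\epsilon\tau}\}$.
- If $m\le2$, choose the pole equidistant from the informed agents, so that $\omega=0$. Take $\beta=c\min\{1,\epsilon D\}$.

In the last two cases $\tau\asymp\log D$ and $\tau\ge\tau_0$, because $D\ge D_0$. For $d=2$ we also use Lemma 3.3 with $b=c\epsilon D/m$.

The map with the largest distortion satisfies both $\delta(F)\ge c\Psi(c\epsilon)$ and $\delta(F)\ge c\epsilon$. The second inequality absorbs the term $\eta/D$ in Lemma 3.1. ∎

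**Remark 3.5.** Suppose that the informed agents are pairwise at least $h$ apart, with $2\le h\le2D$. The proof of Lemma 3.2 then works with $\tau=\frac12\log(h/2)$, since no balls merge and each final radius is at most $De^{-\tau}$. This gives a distortion of at least $c\min\{1,\epsilon\log h\}$. Evenly spread informed agents must therefore be a positive fraction of the team to achieve a distortion of order $\epsilon$ for small $\epsilon$.

## IV. SCALING WITH FEW INFORMED AGENTS

### A. The conformal part of a consistent configuration

Let $p$ be $\epsilon$-consistent with $0<\epsilon\le c/\log^2D$, and put $a_i(y)=p_i+T_i(y-x_i)$. If $k,l$ belong to a clique as in (A3), then $|a_k-a_l|\le r\epsilon(|T_k|+|T_l|)$ at its vertices. Since the simplex is uniformly nondegenerate, $|T_k-T_l|\le C\epsilon|T_k|$. Following the paths in (A3), we obtain
$$|T_i-T_j|+\sup_{B(x_i,2)}|a_i-a_j|\le C\epsilon|T_i|\qquad\text{if }|x_{ij}|\le4.$$

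By (A1), the $\frac12$-neighborhood of $\Omega_D$ has a smooth partition of unity $\varphi_i$, supported in the balls $B(x_i,2)$, with uniformly bounded overlap and derivatives. On this neighborhood define $F=\sum_i\varphi_ia_i$. Since $F-a_i=\sum_j\varphi_j(a_j-a_i)$,

$$|\nabla^k(F-a_i)|\le C\epsilon|T_i|\quad\text{on }B(x_i,2),\qquad k=0,\dots,3.\tag{7}$$

Suppose that $F$ is within $hD$ of a rigid motion on $\Omega_D$. Then (7) gives $|T_i|\le C(1+hD)$, and hence $\bar\delta(p)\le C(h+\epsilon)$. It therefore suffices to estimate $F$.

As a first estimate, (7) gives $|\nabla^2F|\le C\epsilon|\nabla F|$. Grönwall's inequality along segments from an informed agent then yields, for any $S$,

$$\bar\delta(p)\le C\min\{1,\epsilon D\}.\tag{8}$$

The next lemma is a version of classical factorization results [13], [14]. We prove it in the form that we need.

**Lemma 4.1.** On $\Omega_D$ we have $F=\Theta\circ H$, where $H=\mathrm{id}+V$, $V(0)=0$, and

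$$|\nabla V|\le\eta:=C_*\epsilon\log D,\qquad|V(y)-V(y')|\le C\epsilon|y-y'|\log\frac{4D}{|y-y'|},\tag{9}$$

for a constant $C_*$. If $d\ge3$, then $\Theta$ is a Möbius map. If $d=2$, then $\Theta$ is holomorphic with $\Theta'\neq0$, and $|\nabla^2V|\le C\epsilon$.

Once $C_*$ is fixed, we choose the constant in $\epsilon\le c/\log^2D$ so that $\eta$ is small and $\eta^2\le\epsilon$.

*Proof for $d=2$.* Let $\mu=\chi\,\bar\partial F/\partial F$. Here $\chi$ is a cutoff with bounded derivatives, equal to one near $\Omega_D$ and supported in the domain of $F$. By (7), $\|\mu\|\le C\epsilon$, where $\|\cdot\|$ is the norm of $C^{1,1/2}(\mathbb C)$.

For $\phi$ supported in $B(0,2D)$, let $\mathcal K\phi=\frac1{\pi y}*\phi$, so that $\bar\partial\mathcal K\phi=\phi$. Then
$$\|\nabla\mathcal K\phi\|\le C\|\phi\|\log D,\qquad|\nabla^2\mathcal K\phi|\le C\|\phi\|.$$
To see this, split the kernel smoothly at radius one. The inner part obeys the Schauder estimate. The first derivative of the outer part is $O((1+|y|)^{-2})$, and its higher derivatives are integrable.

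Since $\epsilon\log D$ is small, the equation $\phi=\mu(1+\partial\mathcal K\phi)$ has a solution with $\|\phi\|\le C\epsilon$, by contraction. Put $V=\mathcal K\phi-\mathcal K\phi(0)$. The derivative bounds follow from the last display. The second bound in (9) follows by integrating $|(y-w)^{-1}-(y'-w)^{-1}|$ over $w\in B(0,2D)$. Finally, $H$ is a diffeomorphism of $\mathbb C$ with $\bar\partial H=\mu\,\partial H$. Hence $F\circ H^{-1}$ is holomorphic near $H(\Omega_D)$, and its derivative does not vanish by (7).

*Proof for $d\ge3$.* Let $\mathcal SU$ be the trace-free symmetric part of $\nabla U$. The fields $K$ with $\mathcal SK=0$ are polynomials of degree at most two, and their flows are Möbius maps. The trace-free Korn inequality [13] states that, for $1<q<\infty$, every $U\in W^{1,q}(\Omega)$ admits such a $K$ with
$$\|U-K\|_{W^{1,q}}\le C_q\|\mathcal SU\|_{L^q}.$$
Take $q=2d$. By Morrey's inequality and scaling, $\sup|U-K|\le Ca\sup|\mathcal SU|$ on any translate of $\Omega_a$.

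We first derive a linear estimate. Suppose that $|\mathcal SU|\le C\epsilon$ on $\Omega_R$. For $y\in\Omega_R$, let $K_j$ be the field associated with $\Omega^j=y+2^{-j}(\Omega_R-y)$. The field $K=K_0$ does not depend on $y$. On $\Omega^{j+1}$ the quadratic polynomial $K_j-K_{j+1}$ is bounded by $C\epsilon2^{-j}R$, so its gradient is bounded by $C\epsilon$. Thus $W=U-K$ has oscillation at most $C\epsilon(j+1)2^{-j}R$ on $\Omega^j$.

The sets $\Omega^j$ for $y$ and for $y'$ share the point $(1-2^{-j})y'$ if $j=0$ or $|y-y'|\le2^{-j}\rho_0R$. Taking the largest such $j$ gives

$$|W(y)-W(y')|\le C\epsilon|y-y'|\log(4R/|y-y'|).\tag{10}$$

We now show by induction that there is a Möbius map $M$ for which $H=M\circ F$ satisfies $|\nabla H-I|\le\eta$ on $\Omega_R$. The radius $R$ increases in unit steps from a value in $[1,2)$ to $D$. For the first value a similarity suffices, by (7). The constants $C$ below do not depend on $C_*$.

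Assume the claim for $R$, and let $y\in\Omega_{R+1}$. The set $\Omega_R\cap B(y,3)$ contains a ball of radius $\rho_0$. On $\Omega_D\cap B(y,3)$ write $F=\Sigma\circ\tilde F$, with $\Sigma$ a similarity, $\tilde F(y)=y$ and $|\nabla\tilde F-I|+|\nabla^2\tilde F|\le C\epsilon$. The derivative of $M\circ\Sigma$ is then within $C\eta$ of $I$ on a ball of radius $\rho_0/2$ in $B(y,4)$. By (2), its pole, if it has one, is at distance at least $c/\eta$. Using (2) again,
$$|\nabla H-I|+|\nabla^2H|\le C\eta\qquad\text{on }\Omega_{R+1}.$$

It remains to remove the factor $C$. Translate so that $H(0)=0$, and put $U=H-\mathrm{id}$. The matrix $\nabla H$ is within $C\epsilon$ of $CO(d)$ and within $C\eta$ of $I$. Hence $|\mathcal SU|\le C(\epsilon+\eta^2)\le C\epsilon$. Write $U=K+W$ as in (10) on $\Omega_{R+1}$, with $K(0)=W(0)=0$.

Since $|K|\le C\eta R$ on $\Omega_{R+1}$, we have $|\nabla K|\le C\eta$ and $|\nabla^2K|\le C\eta/R$ on $B(0,4R)$. In particular $|\nabla^2W|\le C\eta$. Each point of $\Omega_{R+1}$ is within $2/D$ of a ball of radius $\rho_0/D$ contained in $\Omega_{R+1}$. Taking difference quotients on that ball and using (10), we get
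$$|\nabla W|\le C\epsilon\log D+C\eta/D.$$

Let $M'$ be the time-one flow of $-K$. It satisfies $\nabla M'=I-\nabla K+O(\eta^2)$ on $B(0,3R)$. Consequently
$$\nabla(M'\circ H)=I+\nabla W+O(\eta^2).$$
This is within $\eta$ of $I$ when $C_*$ and $D_0$ are large, which completes the induction. At the last step $V=M'\circ H-\mathrm{id}$ differs from $W$ by a $C\epsilon$-Lipschitz map, so (10) gives (9). We take $\Theta=(M'\circ M)^{-1}$. ∎

By (9), $|V|\le C\epsilon D$. Only $\Theta$ can therefore cause a large distortion.

### B. Design of the informed set

Call a segment in $\Omega_D$ a *ruler* if each of its points is within distance $2$ of an informed agent. By (A1), a segment of length $l$ can be made a ruler with $\lceil l/2\rceil$ informed agents.

Put $g(y)=\log|\nabla\Theta(H(y))|$. On a ruler with direction $\hat e$, (7) gives $e^g|\nabla H\hat e|=|\nabla F\hat e|=1+O(\epsilon)$. Since $\eta^2\le\epsilon$, it follows that

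$$g=-\hat e^T\nabla V\hat e+O(\epsilon).\tag{11}$$

Averaging (11) along the ruler and using (9), we find that every ruler of length $l$ contains a point at which

$$|g|\le C\epsilon\log(4D/l).\tag{12}$$

**Theorem 4.2.** Under (A1)–(A3), for every $1\le m\le n$ there is an informed set $S$ of size $m$, independent of $\epsilon$, with the following property. For all $0<\epsilon\le c/\log^2D$, every $\epsilon$-consistent configuration satisfies $\bar\delta(p)\le C\Psi(C\epsilon)$.

*Proof.* It suffices to use at most $m$ agents, since informing more agents only removes consistent configurations.

**Dimension $d\ge3$.** The case $m\le2$ is (8). Otherwise, write the pole of $\Theta$ as $Do$, with $1/|o|=0$ if $\Theta$ is a similarity. By (9), $H(\Omega_D)$ contains $B(0,3\rho_0D/4)$, so $|o|\ge3\rho_0/4$. By (2), whenever $1/|o|$ and $\min|g|$ are small,

$$\bar\delta(p)\le C\big(1/|o|+\min|g|+\epsilon\big).\tag{13}$$

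If $3\le m\le d$, let $v$ be a vector of length $\rho_0/2$, and inform the agents nearest to the three collinear points $0$ and $\pm Dv$. By (11), $|g|\le C\eta$ at these points. Put $\zeta_\pm=H(\pm Dv)/D=\pm v+O(\epsilon)$. If the pole is finite, (2) gives $|\zeta_\pm-o|^2=|o|^2(1+O(\eta))$. On the other hand,
$$|\zeta_+-o|^2+|\zeta_--o|^2-2|o|^2=2|v|^2+O(\epsilon|o|).$$
Therefore $1/|o|\le C\sqrt\eta$. Now (13) and (8) give the claim.

If $m>d$, let $v_0,\dots,v_d$ be the vertices of a regular simplex centered at $0$, with $|v_k|=\rho_0/2$. At each $Dv_k$ start a ruler of length $\min\{\gamma D,\lfloor m/(d+1)\rfloor\}$, where $\gamma$ is a small constant. By (12), there are points $y_k$ with
$$|g(y_k)|\le C\epsilon\log(2+D/m),\qquad |\zeta_k-v_k|\le2\gamma,\quad\text{where }\zeta_k=H(y_k)/D.$$
If the pole is finite, some pair $k,l$ satisfies
$$|v_k-o|^2-|v_l-o|^2=2o^T(v_l-v_k)\ge c|o|.$$
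Replacing the vertices by the points $\zeta_k,\zeta_l$ changes the left side by at most $C\gamma|o|$. Also $|\zeta_l-o|\le C|o|$. For small $\gamma$, (2) thus gives $g(y_l)-g(y_k)\ge c/|o|$. Hence $1/|o|\le C\epsilon\log(2+D/m)$, and (13) gives the claim.

**Dimension $d=2$.** Let $\Gamma$ be a branch of $\log(\Theta'\circ H)$, so that $g=\operatorname{Re}\Gamma$. After rotating $F$ we may assume that $\Gamma(0)$ is real. We regard $\Gamma$ as a function of $\zeta=y/D\in\Omega$, and write $\rho(\zeta)$ for the distance to $\partial\Omega$. We have

$$|\nabla\Gamma|\le C\epsilon D,\qquad|\nabla\Gamma(\zeta)|\le\frac Ca\sup_{B(\zeta,a)}|g|\quad\text{if }B(\zeta,a)\subset\Omega.\tag{14}$$

The first bound follows from $\Theta'\circ H=\partial F/\partial H$, (7) and Lemma 4.1. The second is the interior estimate for a holomorphic function in terms of its real part, transported by the nearly isometric map $H$.

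*Placement.* Let $\gamma\le1/12$ be a small constant, and let $4/\rho_0\le N\le D$. Put $Z=\{\rho\ge1/N\}$. In each layer $Z\cap\{2^{-k-1}<\rho\le2^{-k}\}$ choose a maximal $\gamma2^{-k-1}$-separated set. By comparing areas, it has at most $C\gamma^{-2}2^k$ points. For each chosen point $\zeta'$, start a ruler of length $\gamma N\rho(\zeta')^2$ at $D\zeta'$. The number of informed agents is at most
$$\sum_{0\le k\le\log_2N}C\gamma^{-2}2^k(1+N4^{-k})\le C_1N.$$
We take $N=\min\{D,m/C_1\}$. If this is less than $4/\rho_0$, then $m$ is bounded and (8) proves the theorem.

*Estimate of $g$.* Put $\ell=\log(2+D/N)$, $b=\epsilon D/N$ and
$$w(\rho)=\epsilon\big(\ell+\log(1/\rho)\big)+b(N\rho)^{-2},\qquad\Lambda=\max_Z|g|/w(\rho).$$
The function $w$ is decreasing and satisfies $w(\rho/2)\le4w(\rho)$. By (12), every $\zeta\in Z$ is within $3\gamma\rho$ of a point at which $|g|\le C_\gamma w(\rho)$, where $\rho=\rho(\zeta)$.

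If $\rho\le2/N$, the first bound in (14) gives $|g(\zeta)|\le C_\gamma w(\rho)+Cb\le C_\gamma w(\rho)$.

If $\rho\ge2/N$, then $B(\zeta,\rho/2)\subset Z$. The second bound in (14) gives $|\nabla\Gamma|\le C_0\Lambda w(\rho)/\rho$ on $B(\zeta,\rho/4)$, with $C_0$ independent of $\gamma$.

Together the two cases give $\Lambda\le C_\gamma+3\gamma C_0\Lambda$. We fix $\gamma$ with $3\gamma C_0\le1/2$. Then $\Lambda\le C$, and $|\nabla\Gamma|\le Cw(\rho)/\rho$ wherever $\rho\ge2/N$.

*Integration.* For $\zeta\in\Omega$ and $0\le t\le1$, convexity gives $\rho((1-t)\zeta)\ge\rho_0t$. We integrate the bounds on $\nabla\Gamma$ from the origin, where $|\Gamma(0)|\le Cw(\rho_0)$. This gives
$$|\Gamma((1-t)\zeta)|\le A(t)+Cb\,\vartheta(t),$$
where, with $t'=\max\{t,1/N\}$,
$$A(t)=C\epsilon\big(\ell+\log(1/t')\big)\big(1+\log(1/t')\big),\qquad\vartheta(t)=\min\{1,(Nt)^{-2}\}.$$
Since $A\le C\epsilon\log^2D\le1$, convexity of the exponential yields
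$$|e^\Gamma-1|\le2A+3\vartheta\,(e^{Cb}-1).$$
Finally, $d(F-H)=(e^\Gamma-1)\,dH$, while $\int_0^1A\le C\epsilon\ell$ and $\int_0^1\vartheta\le2/N$. Hence
$$\bar\delta(p)\le C\big(\epsilon\ell+(e^{Cb}-1)/N\big).$$
This is at most $C\Psi_0(C\epsilon)$ for both possible values of $N$. ∎

Let $\Delta$ be the supremum of $\delta$ over the $\epsilon$-consistent configurations, minimized over the informed sets of size $m$. For $0<\epsilon\le c/\log^2D$, Theorems 3.4 and 4.2 give
$$c\Psi(c\epsilon)\le\Delta\le C\Psi(C\epsilon).$$
The same holds with $\bar\delta$ in place of $\delta$. Substituting (1), we obtain the following thresholds.

**Corollary 4.3.** Under (A1)–(A3), let $D\to\infty$, where $m$ and $0<\epsilon\le c/\log^2D$ may depend on $D$.

1. The ratio $\Delta/\epsilon$ stays bounded if and only if $m/n^{1/d}$ stays bounded away from zero.
2. If $d\ge3$ and $\epsilon D\to\infty$, then $\Delta\to0$ if and only if eventually $m\ge3$.
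3. If $d=2$ and $\epsilon D\to\infty$, then $\Delta\to0$ for $m\ge C\epsilon D/\log(\epsilon D)$, whereas $\Delta$ stays bounded away from zero for $m\le c\epsilon D/\log(\epsilon D)$.

### C. Design of the controller

The desired motion is $p_i=a+s\mathcal Rx_i$, with $\dot a=s\mathcal Rv$ and $\dot{\mathcal R}=\mathcal RW$, where $W$ is skew-symmetric. The signals $v$, $W$ and $\dot s/s$ are continuous, bounded and known to all agents. They do not involve a physical unit of length. The biases satisfy $|E_{ij}|\le\epsilon$ and $|\dot E_{ij}|\le\epsilon$, with $\epsilon$ known.

Agent $i$ fits a similarity to its view, much as is done for simplices in [6]. It computes the orthogonal polar factor $R_i$ of
$$Y_i=\Big(\sum_{j\in\mathcal N_i}\tilde z_{ij}x_{ij}^T\Big)\Big(\sum_{j\in\mathcal N_i}x_{ij}x_{ij}^T\Big)^{-1}.$$
It sets $\hat T_i=sR_i$ if it is informed, and $\hat T_i=(\det Y_i)^{1/d}R_i$ otherwise. Its residual is
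$$\xi_i=\big(\hat T_i^{-1}\tilde z_{ij}-x_{ij}\big)_{j\in\mathcal N_i}.$$

Near the desired shape, $\xi_i$ is a smooth, rotation-invariant function of the vectors $(I+E_{ij})z_{ij}/s$. It does not depend on $Q_i$ or $\lambda_i$. By (A1)–(A3), there is a constant $C_2$ such that $|\xi_i|\le C_2\epsilon$ at the desired shape, for $\epsilon\le c$.

Let $L$ be the Jacobian of the stacked residual $\xi$ with respect to $p$, at $p=x$, $s=1$ and $E=0$. With the dead zone $\theta=2C_2\epsilon$, the control law is

$$
\psi_i=\Big(1-\frac\theta{|\xi_i|}\Big)_+\xi_i,\qquad u_i=\hat T_i\Big(v+Wx_i+\frac{\dot s}sx_i-k(L^T\psi)_i\Big),\tag{15}
$$

where $\psi_i=0$ if $\xi_i=0$. The first three terms play the role of the motion parameters in [1]. To compute the last one, each agent sends one vector to each neighbor. These vectors are expressed in the coordinates of the desired shape, so no relative orientations or units are needed.

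## V. STABILITY ANALYSIS

Near the desired configurations we write $p_i=a+s\mathcal R(x_i+e_i)$, where $e$ is orthogonal to the infinitesimal rigid motions of $x$. In this section $C'$, $c'$ and $O(\cdot)$ may depend on the formation and on the bounds on the commands, but not on $k$ or $\epsilon$.

**Theorem 5.1.** Assume (A1)–(A3), and let $S$ be as in Theorem 4.2. There are $\epsilon^*,\rho^*,k^*>0$, depending on the formation and on the bounds on the commands, with the following property. If $\epsilon\le\epsilon^*$, $|e(0)|\le\rho^*$ and $k\ge k^*$, then the solution of (3), (15) exists for all $t\ge0$. If $\epsilon>0$, then after a finite time
$$\bar\delta(p(t))\le C\Psi(C\epsilon),\qquad (s\mathcal R)^{-1}\dot p_i=v+Wx_i+\frac{\dot s}sx_i+O(\epsilon).$$
If $\epsilon=0$, the distortion and this velocity error converge to zero exponentially.

*Proof.* The equation $Le=0$ implies $e_j-e_i=A_ix_{ij}$ for $j\in\mathcal N_i$. Here $A_i$ is a skew matrix plus a multiple of $I$, and it is skew for $i\in S$. By (A1) and (A3) all the $A_i$ coincide. The kernel of $L$ therefore consists of the infinitesimal rigid motions, and $|e|\le C'|Le|$.

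We work in a neighborhood in which $|e|+\epsilon$ is small. There,

$$\xi=Le+\xi^0+O\big(|e|(|e|+\epsilon)\big),\qquad|\xi^0_i|\le\theta/2,\tag{16}$$

where $\xi^0$ is the residual at $e=0$. Consequently

$$|e|\le C'(|\xi|+\epsilon)\le C'(|\psi|+\epsilon).\tag{17}$$

We claim that $|L^T\psi|\ge c'|\psi|$. Suppose that $\psi\ne0$, and let $X=\max_i|\xi_i|>\theta$. By (17), $|e|\le C'X$. For each $i$ we have $(\xi_i-\xi_i^0)^T\psi_i\ge\frac12|\xi_i||\psi_i|$. An index that maximizes $|\xi_i|$ also maximizes $|\psi_i|$. Hence (16) gives
$$e^TL^T\psi\ge\Big(\frac1{2\sqrt n}-C'(|e|+\epsilon)\Big)X|\psi|,$$
which proves the claim.

Since $(\lambda_iQ_i)^{-1}\hat T_i=s\mathcal R(I+O(|e|+\epsilon))$, the closed loop is
$$\dot p_i=s\mathcal R\Big(v+W(x_i+e_i)+\frac{\dot s}s(x_i+e_i)+f_i\Big),$$
$$f=-kL^T\psi+O\big((|e|+\epsilon)(1+k|\psi|)\big).$$
The first three terms only rotate the vectors $z_{ij}/s$. By rotation invariance they contribute $O(\epsilon)$ to $\dot\xi$, and so does $\dot E$. Thus
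$$\dot\xi=-kLL^T\psi+O\big((|e|+\epsilon)(1+k|\psi|)\big).$$

The function $\mathcal V=\frac12|\psi|^2$ is continuously differentiable in $\xi$, with gradient $\psi$. Using the claim and (17), for a small neighborhood and a large $k^*$ we obtain
$$\dot{\mathcal V}\le-k|L^T\psi|^2+C'(|e|+\epsilon)\big(|\psi|+k|\psi|^2\big)\le-c'k|\psi|^2+C'\epsilon|\psi|.$$
Therefore

$$|\psi(t)|\le \exp(-c'kt)\,|\psi(0)|+C'\epsilon/k.\tag{18}$$

By (16)–(18), the solution stays in the neighborhood when $\rho^*$ and $\epsilon^*$ are small. Its velocities are bounded on finite time intervals, so it exists for all $t\ge0$.

If $\epsilon=0$, then (17) and (18) give exponential convergence. If $\epsilon>0$ and $k^*$ is large, then eventually $|\psi|\le\epsilon$ and $|e|+k|\psi|=O(\epsilon)$. The second bound gives the statement on the velocities. The first gives $|\xi_i|\le(2C_2+1)\epsilon$ for all $i$. Hence $p(t)$ is $C\epsilon$-consistent, with $T_i=(\lambda_iQ_i)^{-1}\hat T_i$ and with $C$ independent of $D$ and $m$. Theorem 4.2 applies once $C\epsilon^*\le c/\log^2D$. ∎

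**Remark 5.2.** By Proposition 2.3 and Theorem 3.4, no controller that can hold the shape at rest guarantees a better order of distortion, for any informed set of the same size. We have not proved that (15) converges on the whole range $\epsilon\le c/\log^2D$. On that range, Theorem 4.2 applies to any law that brings all local residuals down to order $\epsilon$.

## VI. CONCLUSIONS

For locally rigid formations that fill a convex region, and for biases $\epsilon\le c/\log^2D$, we have determined how the undetectable distortion depends on the number of agents that know the scale. With a single informed agent, the biases are amplified in proportion to the diameter of the formation. Order $n^{1/d}$ suitably placed informed agents are necessary and sufficient to remove the amplification. Three agents in space already prevent the loss of the shape, whereas in the plane the number needed grows almost linearly with $\epsilon D$.

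Two questions remain open: whether Theorem 4.2 has a counterpart for a fixed $\epsilon$ as $D\to\infty$, and whether its bound can be attained without communication.
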